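# Asymptotic equivalence of discretely observed geometric Brownian motion with rough log-normal volatility to a white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a geometric Brownian motion whose log-variance is a hidden Gaussian process of unknown law, independent of the noise driving the price. Over nonparametric classes of laws with Hurst regularity $H$ and otherwise sufficiently smooth mean and covariance, equidistant prices are asymptotically equivalent to an observation of the log-variance in white noise if and only if $H>1/4$. For fractional Brownian motion with unknown, sufficiently smooth trend and scale, the equivalence holds however rough the volatility is, provided the scale and the unknown Hurst index are bounded away from zero.

## 1 Introduction

A basic model for a stock price with variable volatility is

$$dS_t=\sigma(t)S_t\,dW_t,\qquad S_0=1,\quad t\in[0,1],\tag{1}$$

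observed at the times $i/n$, $i=1,\dots,n$. Put $V_t=\log\sigma^2(t)$. Building on Grama and Nussbaum [9], Butucea and Nussbaum [3] showed that these data are asymptotically equivalent to the observation of

$$dX_t=V_t\,dt+\sqrt{2/n}\;dB_t,\qquad t\in[0,1],\tag{2}$$

where $B$ is a Brownian motion. In their result $\sigma$ is deterministic, bounded away from $0$ and $\infty$, and Hölder continuous of order greater than $1/2$. (The drift printed in [3] as $\log\sigma/\sqrt2$ should read $\log\sigma^2/\sqrt2$.)

The paths of the usual stochastic volatility models are not that smooth. Diffusions just miss the order $1/2$, and Gatheral, Jaisson and Rosenbaum [6] found that $V$ behaves like a fractional Brownian motion with Hurst index near $0.1$. When the path is the parameter, $1/2$ is a well known barrier to equivalence, see Brown and Zhang [1]. In a stochastic volatility model, however, the parameter is the *law* of the path. We ask whether (2) still describes the data in that case.

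Work on this setting has concentrated on estimators and rates. The optimal rate $n^{-1/(4H+2)}$ for a Hurst index $H>1/2$ is due to Gloter and Hoffmann [7] under additive noise and to Rosenbaum [14] for prices. Chong et al. [4] obtained it for prices and all $H>0$. Fukasawa, Takabatake and Westphal [5] base a quasi-likelihood on an additive Gaussian approximation of log realized variances. Equivalence theorems for unknown covariances, such as those of Reiß [13] and Butucea, Meister and Rohde [2], start from Gaussian data. Prices are not Gaussian, and their likelihood is an integral over the hidden path.

Throughout, $V$ is a continuous Gaussian process independent of $W$ and $B$, so that there is no leverage. Its law $\theta$ has mean $\mu$ and covariance $k$. For $0<H\le1/2$, an integer $r\ge2$ and $L>0$, let $\Theta(H,r,L)$ be the set of laws with $\|\mu\|_{C^r}\le L$ and

$$k(s,t)=G_0(s,t)+G_1(s,t,s)+G_2(s,t,t)+G_3(s,t,|t-s|),\tag{3}$$

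where $\|G_0\|_{C^r}\le L$ and, for $m=1,2,3$,

$$|\partial_s^i\partial_t^j\partial_x^lG_m(s,t,x)|\le Lx^{2H-l},\qquad 0<x\le1,\quad i+j+l\le r .$$

For suitable $L$, this class contains the stationary processes whose variogram satisfies $|\gamma^{(l)}(x)|\le Lx^{2H-l}$ for $l\le r$. It also contains fractional Brownian motions of index at least $H$, products of these processes with smooth functions, and Wiener integrals $\int_0^t\nu\,dB'$ with smooth $\nu$.

We prove three results on the experiments (1) and (2).

- Over $\Theta(H,r,L)$ they are asymptotically equivalent if $H>1/4$ and $r\ge r_0(H)$. If $H\le1/4$, they are not equivalent for any $r$ (Theorem 2).
- For $V_t=\mu(t)+\nu(t)B^H_t$, with $H$, $\mu$ and $\nu$ all unknown, there is no threshold. It suffices that $H\ge H_0>0$, that $\nu$ is bounded away from zero, and that $\mu,\nu$ lie in a ball of $C^r$ with $r\ge r_0(H_0)$ (Theorem 3).
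- Both positive results follow from a bound on the Le Cam distance for general families of Gaussian laws of small entropy whose members do not differ mainly at the sampling scale (Theorem 1).

In these classes, every decision problem about $\theta$ with bounded loss can therefore be solved in the linear Gaussian model (2). As an example, we obtain a Gaussian shift for the volatility of volatility. The required smoothness $r_0$ is large and has not been optimized, so for deterministic volatility the result of [3] remains the sharper one.

Section 2 collects notation and tools. The results are established step by step in Section 3.

## 2 Notation, definitions

Let $E_n^S$ and $E_n^X$ be the experiments generated by $(S_{i/n})_{i\le n}$ and by (2), with parameter $\theta\in\Theta$. Let $\Delta$ be Le Cam's distance. Suppose that the likelihood processes $\Lambda_1,\Lambda_2$ of two experiments, taken with respect to dominating probability measures, are realized on one probability space. Then (see Le Cam and Yang [11])

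$$\Delta\le\tfrac12\sup_\theta E|\Lambda_1(\theta)-\Lambda_2(\theta)|.\tag{4}$$

We work in $\mathcal H=L^2([0,1],n\,dt)$, with norm $|\cdot|$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$. Observing (2) amounts to observing $Y=V+\sqrt2\,\xi$, where $\xi$ is standard white noise on $\mathcal H$. If $K$ is the operator on $\mathcal H$ with kernel $k$, then $Y$ has covariance $\Sigma=K+2I$. We put $\Gamma(s,t)=\operatorname{Var}(V_t-V_s)$.

Two laws $\theta_0,\theta_1$ are joined by the Gaussian laws $\theta_u$, $0\le u\le1$, whose mean and covariance are affine in $u$. A dot denotes the difference of the end points, as in $\dot K=K_1-K_0$. A quadratic polynomial is a function

$$\varphi(y)=\text{const}+\langle a,y-\mu_u\rangle+\tfrac12\langle y-\mu_u,A(y-\mu_u)\rangle$$

with $A$ symmetric and of trace class. We set

$$\|\varphi\|_u^2=\operatorname{Var}_u\varphi(Y)=|\Sigma_u^{1/2}a|^2+\tfrac12\|\Sigma_u^{1/2}A\Sigma_u^{1/2}\|_2^2 .$$

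The score of $Y$ with respect to $u$ is the centered polynomial $q_u$ with

$$a=\Sigma_u^{-1}\dot\mu,\qquad A=\Sigma_u^{-1}\dot K\Sigma_u^{-1}.\tag{5}$$

The separation of the two laws is measured by $d=d(\theta_0,\theta_1)=\|q_{1/2}\|_{1/2}$.

Fix $\kappa\in(0,1/5]$ and put $\eta=n^{-\kappa}$. The intervals $((i-1)/n,i/n]$ are called cells. We group consecutive cells into blocks $I$, each of $b_I$ cells with $n^{2\kappa}\le b_I\le\sqrt n$. Let $\Pi$ be the projection onto the functions constant on blocks, $\Pi^\perp$ its complement, and $\bar Y=\Pi Y$. The score of $\bar Y$ is the polynomial $\bar q_u(\bar Y)=E_u[q_u(Y)\mid\bar Y]$.

Two conditions are used.

**(A)** For every $\theta\in\Theta$,
$$EV_t^2\le L,\qquad E(V_t-V_s)^2\le L|t-s|^{4\kappa},\qquad\|\Pi^\perp K^{1/2}\|\le L\eta .$$

**(B)** For all $\theta_0,\theta_1\in\Theta$, with the maximum taken over $s,t$ in a common block,
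$$|\Pi^\perp\dot\mu|+\|\Pi^\perp\dot K\Sigma_{1/2}^{-1/2}\|_2+\sqrt n\max|\dot\Gamma(s,t)|\le L\eta(1+d).$$

Condition (B) says that the scales finer than a block carry only a small part of the separation. Condition (A) is inherited by every $\theta_u$. It gives $\|\Sigma_u^{1/2}\Pi^\perp\|\le C$ and $\Sigma_{1/2}\le\lambda_u\Sigma_u$, where

$$\lambda_u=\min\Big\{1+Ln,\ \frac1{2\min(u,1-u)}\Big\},\qquad\int_0^1\lambda_u\,du\le C\log n .$$

In particular $\|\bar q_u\|_u\le\|q_u\|_u\le\lambda_ud$.

The letters $c,c_1,\dots$ denote absolute exponents. The constants $C$, and those implicit in $\lesssim$, depend only on the fixed parameters such as $\kappa$ and $L$. We always take $n$ large. We write $F\prec x$, or $F=O_\prec(x)$, if

$$\|F\|_{L^p}\le Cp^cx\qquad\text{for }\log n\le p=O(n^{\kappa/2}).$$

This relation is stable under sums, products and maxima over $n$ variables, and it absorbs powers of $\log n$. It implies $P(|F|>eCp^cx)\le e^{-p}$. By Gaussian hypercontractivity, $\varphi(Y)-E_u\varphi(Y)\prec\|\varphi\|_u$ under $\theta_u$.

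We need two further moment bounds. Pisier's inequality [12] states that a smooth, Hilbert space valued function $F$ of a standard Gaussian vector satisfies

$$\|F-EF\|_{L^p}\le C\sqrt p\,\big\|\,\|DF\|_2\big\|_{L^p}.$$

Hence, if $F,F'$ are centered with $\|DF\|\prec x$ and $\|DF'\|\prec x'$, then

$$|MF|\prec x\|M\|_2,\qquad\langle F,MF'\rangle-E\langle F,MF'\rangle\prec xx'\|M\|_2 .\tag{6}$$

The bounds (6) also hold when the coordinates $(F_j,F_j')$ form independent centered pairs with $F_j\prec x$ and $F'_j\prec x'$. This follows from Burkholder's inequality, applied to the diagonal and twice to each triangular part of the form.

## 3 Equivalence results

Conditions (A) and (B) are assumed up to and including Theorem 1. Let

$$h_i=\log\Big(n\int_{(i-1)/n}^{i/n}e^{V_t}dt\Big),\qquad Z_i=h_i+\log g_i^2,\qquad\zeta_i=g_i^2-1,$$

where the $g_i$ are independent standard Gaussian variables, independent of $V$.

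**Lemma 1** *The experiment $E_n^Z$ generated by $Z=(Z_i)$ satisfies $\Delta(E_n^S,E_n^Z)\le Cn^{-1/2}$.*

**Proof.** Given $V$, the log-returns multiplied by $\sqrt n$ are independent variables $R_i\sim N(-e^{h_i}/(2\sqrt n),e^{h_i})$. The density of $R_i$ at $x$ is an even function times $e^{-x/(2\sqrt n)}$, and the last factor does not involve $V$. So the $|R_i|$ are sufficient.

The $\chi^2$-divergence of $|N(a,1)|$ from $|N(0,1)|$ equals $\cosh(a^2)-1$, so their squared Hellinger distance is $O(a^4)$. Given $V$, the total variation distance between $(\log R_i^2)$ and $Z$ is therefore at most $Cn^{-1/2}e^{\max V}$. By (A) and the inequalities of Dudley and Borell, $Ee^{\max V}\le C$. ■

The conditional density of $Z$ given $V$ is $e^{-U}$, where

$$U=\tfrac12\sum_i(h_i-Z_i+e^{Z_i-h_i})+\text{const}.$$

Let $\nabla$ be the gradient in $\mathcal H$ with respect to $V$, at fixed $Z$. Then $\omega_i=\nabla h_i$ equals $e^{V-h_i}$ on cell $i$ and vanishes elsewhere. It is a probability density for the measure $n\,dt$. The operator $\Omega_i=\nabla^2h_i$ is multiplication by $\omega_i$ minus $\omega_i\otimes\omega_i$, and it annihilates functions constant on cell $i$. Define

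$$Y^*=V-2\nabla U=V+\sum_i\zeta_i\omega_i,$$

$$\Xi=2\nabla^2U-I=\sum_i\big[(1+\zeta_i)\,\omega_i\otimes\omega_i-\zeta_i\Omega_i\big]-I .$$

Let $f_u$ be the density of $Z$ under $\theta_u$, and let $s_u=\partial_u\log f_u$. The next identity is the basis of the proof. Representing scores as conditional expectations through Gaussian integration by parts is the method of Gobet [8]. The weighting of signal against noise is the one behind Stam's inequality [15].

**Lemma 2** *With $A$ as in* (5),
$$s_u=E_u\big[q_u(Y^*)-\operatorname{tr}(A\Xi)\,\big|\,Z\big].$$

**Proof.** We omit the index $u$. As a function of $V\in C[0,1]$, $e^{-U}$ has bounded derivatives of every order. Put $w=-\nabla U$, so that $\nabla w=-\frac12(I+\Xi)$. Gaussian interpolation gives

$$s=E\big[\langle\dot\mu,w\rangle+\tfrac12\langle w,\dot Kw\rangle-\tfrac14\operatorname{tr}\dot K(I+\Xi)\,\big|\,Z\big].$$

For a smooth vector field $\psi$ which, with its derivative, grows at most exponentially, integration by parts in $V$ gives

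$$0=E\big[\langle V-\mu-Kw,\psi\rangle-\operatorname{tr}(K\nabla\psi)\,\big|\,Z\big].$$

Let $\tilde w=\Sigma^{-1}(Y^*-\mu)$. Then $V-\mu-Kw=\Sigma(\tilde w-w)$ and $\nabla\tilde w=-\Sigma^{-1}\Xi$. Take $\psi=\Sigma^{-1}\big(\dot\mu+\frac12\dot K(\tilde w+w)\big)$ and add the two displays. The integrand becomes

$$\langle\dot\mu,\tilde w\rangle+\tfrac12\langle\tilde w,\dot K\tilde w\rangle-\tfrac14\operatorname{tr}\big((I-K\Sigma^{-1})\dot K(I+\Xi)\big)+\tfrac12\operatorname{tr}(K\Sigma^{-1}\dot K\Sigma^{-1}\Xi).$$

Since $K\Sigma^{-1}=I-2\Sigma^{-1}$ and $\Xi$ is symmetric, the two trace terms add up to $-\frac12\operatorname{tr}(\Sigma^{-1}\dot K)-\operatorname{tr}(A\Xi)$. ■

We now couple $Z$ and $Y$. Let $e_I=b_I^{-1/2}1_I$, and put

$$z_I=b_I^{-1/2}\sum_{i\in I}\zeta_i,\qquad z_I'=\sqrt2\,\langle e_I,\xi\rangle .$$

The $\zeta_i$ are centered, with variance $2$ and an exponential moment. By Komlós, Major and Tusnády [10], there is a coupling with

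$$P\big(\sqrt{b_I}\,|z_I-z'_I|>C\log b_I+x\big)\le Ce^{-x/C}.$$

We use it independently in each block and independently of $V$, and we use the same $V$ in $Z$ and in $Y$. Then $z_I-z_I'\prec\eta$.

The observable counterpart of $\bar Y$ is the log realized variance $\hat Y$, the step function with values

$$\hat Y_I=\log\Big(b_I^{-1}\sum_{i\in I}e^{Z_i}\Big).$$

Its bias $\beta_u=E_u\hat Y-\Pi\mu_u$ is large in $\mathcal H$, but it hardly depends on $u$.

**Lemma 3** *Under $\theta_u$ the following hold.*

(a) $\langle f,\hat Y-\beta_u-\bar Y\rangle\prec\eta|f|$ *for each fixed $f\in\mathcal H$.*

(b) *For a quadratic polynomial $\varphi$ on $\Pi\mathcal H$, the centered versions of $\varphi(\hat Y-\beta_u)$, $\varphi(\Pi Y^*)$ and $\varphi(\bar Y)$ differ by $O_\prec(\eta\|\varphi\|_u)$.*

(c) *For a quadratic polynomial $\varphi$ on $\mathcal H$, $\ \varphi(Y^*)-E_u\varphi(Y^*)\prec\|\varphi\|_u$.*

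(d) $|\beta_u-\beta_0|\prec\eta(1+d)$.

**Proof.** Write $V=\mu_u+K_u^{1/2}\xi_0$, and let $D$ be the derivative in the standard Gaussian vector $(\xi_0,g)$. Let $o$ be the largest oscillation of $V$ on a block. By (A) and the inequalities of Dudley and Borell, $o\prec\eta$ and $e^o\prec1$. Hence $|\omega_i|\prec1$ and $\|\Omega_i\|\prec1$. It follows that $\Sigma_u^{-1/2}(Y^*-\mu_u)$ is centered and has derivative of norm $O_\prec(1)$. Then (6) gives (c).

Consider the centered vector $\rho=\hat Y-\beta_u-\Pi Y^*$, and note that $\Pi Y^*=\Pi V+\sum_Iz_Ie_I$. For $i\in I$, the value $\rho_I$ has derivative

$$\partial_{g_i}\rho_I=2b_I^{-1}g_i\,(e^{h_i-\hat Y_I}-1).$$

Here $e^{h_i-\hat Y_I}=e^{O(o)}\,b_I/\sum_{j\in I}g_j^2=1+O_\prec(\eta)$.

At fixed $g$, the derivative of $\rho_I$ in a direction $v$ of $V$ is $\langle\omega_I,\Pi^\perp v\rangle$, where

$$\omega_I=\sum_{i\in I}e^{Z_i}\omega_i\Big/\sum_{i\in I}e^{Z_i}$$

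is a probability density on $I$ with $b_I|\omega_I|^2\prec1$. Since $|\rho|^2=\sum b_I\rho_I^2$ and $\|\Pi^\perp K_u^{1/2}\|\le L\eta$, we obtain $\|D\rho\|\prec\eta$.

Now (6) compares $\hat Y-\beta_u$ with $\Pi Y^*$ as required in (a) and (b). To compare $\Pi Y^*$ with $\bar Y$, we use $\Pi Y^*-\bar Y=z-z'$ in the basis $(e_I)$, and

$$\varphi(\Pi Y^*)-\varphi(\bar Y)=\langle a+A(V-\mu_u),z-z'\rangle+\tfrac12\langle z-z',A(z+z')\rangle .$$

The version of (6) for independent pairs, applied conditionally on $V$, completes (a) and (b).

Finally, Gaussian interpolation gives

$$\partial_u\beta_{u,I}=E_u\Big[\langle\omega_I,\Pi^\perp\dot\mu\rangle+\tfrac14\iint\dot\Gamma\,d\omega_I\,d\omega_I\Big],$$

so (d) follows from (B). ■

**Lemma 4** *Put $\epsilon_u=\eta\lambda_u(1+d)$. Under $\theta_u$,*
$$q_u(Y)-\bar q_u(\bar Y)\prec\epsilon_u,\qquad s_u-\bar q_u(\bar Y)\prec\epsilon_u .$$

**Proof.** We omit the index $u$ and take $a,A$ from (5). From $2\Sigma^{-1}=I-K\Sigma^{-1}$ we get

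$$2\Pi^\perp A\Sigma^{1/2}=\Pi^\perp\dot K\Sigma^{-1/2}-(\Pi^\perp K^{1/2})(K^{1/2}\Sigma^{-1/2})(\Sigma^{-1/2}\dot K\Sigma^{-1/2}).$$

By (A) and (B), $\|\Pi^\perp A\Sigma^{1/2}\|_2\lesssim\epsilon$. In the same way $|\Pi^\perp a|\lesssim\epsilon$. As $\|\Sigma^{1/2}\Pi^\perp\|\le C$, replacing $(a,A)$ by $(\Pi a,\Pi A\Pi)$ changes the centered variable $q(Y)$ by $O(\epsilon)$ in $L^2$. The new polynomial depends on $\bar Y$ only. Hence $\|q-\bar q\|_u\lesssim\epsilon$, which gives the first claim.

Next we show that

$$\operatorname{tr}(A\Xi)-E\operatorname{tr}(A\Xi)\prec\epsilon.\tag{7}$$

Up to a constant, this trace equals

$$\sum_i\langle\omega_i,A\omega_i\rangle+\sum_i\zeta_i\big[\langle\omega_i,A\omega_i\rangle-\operatorname{tr}(A\Omega_i)\big].$$

The first sum has derivative $2\sum_i\langle\Omega_i\Pi^\perp v,A\omega_i\rangle$ in the direction $v$. The $\omega_i$ are orthogonal, so its gradient in $\xi_0$ has norm $O_\prec(\eta\|A\|_2)=O_\prec(\epsilon)$, and Pisier's inequality applies.

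For the second sum we condition on $V$. It suffices to bound the Euclidean norm of its coefficients by $O_\prec(\epsilon)$. For $i\in I$ we have $\langle\omega_i,\Pi A\Pi\omega_i\rangle=\langle e_I,Ae_I\rangle/b_I$. Therefore

$$\sum_i\langle\omega_i,A\omega_i\rangle^2\prec\eta^2\|A\|_2^2+\|A-\Pi A\Pi\|_2^2\lesssim\epsilon^2 .$$

For the remaining coefficients, write

$$4A=\dot K-\dot K\Sigma^{-1}K-2K\Sigma^{-1}\dot K\Sigma^{-1}.$$

The numbers $\operatorname{tr}(\dot K\Omega_i)=\frac12\iint\dot\Gamma\,d\omega_i\,d\omega_i$ are controlled by (B). The other two terms are, up to transposition, of the form $K^{1/2}M$ with $\|M\Pi^\perp\|_2\lesssim\lambda d$. Let $P_i$ project onto the functions of mean zero supported in cell $i$. Then $\Omega_i=P_i\Omega_iP_i$, $\sum_iP_i\le\Pi^\perp$, and $\|P_iK^{1/2}\|_2^2\le L\eta^2$ by (A). Consequently

$$\sum_i\big[\operatorname{tr}(K^{1/2}M\Omega_i)\big]^2\le\sum_i\|\Omega_i\|^2\,\|P_iK^{1/2}\|_2^2\,\|MP_i\|_2^2\prec\epsilon^2,$$

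and (7) follows.

The integrand in Lemma 2 has mean zero. By (7), Lemma 3(c) applied to $q-\bar q$, and Lemma 3(b), it differs by $O_\prec(\epsilon)$ from the centered version of $\bar q(\hat Y-\beta_u)$. The latter is a function of $Z$, and conditional expectation contracts $L^p$. So $s$ also differs from it by $O_\prec(\epsilon)$. One more application of Lemma 3(b) finishes the proof. ■

The next two lemmas compare an experiment $E$ with the observation of $\bar Y$. They apply to $E=E_n^Z$. They also apply to $E=E_n^X$, on setting $\hat Y=\bar Y$, $\beta_u=0$, $s_u=q_u(Y)$ and letting $f_u$ be the density of $Y$ with respect to pure noise. Only Lemma 3(a),(b),(d) and Lemma 4 are used.

In these two lemmas, $\Sigma_u$ is the covariance of $\bar Y$ on $\Pi\mathcal H$. For a quadratic polynomial on $\Pi\mathcal H$ with matrix $A$, set

$$D_\varphi=\varphi(\hat Y-\beta_0)-\varphi(\bar Y),\qquad[\varphi]=\sup_{0\le v\le1}\big(\|\varphi\|_v+(1+d)\|\Sigma_v^{1/2}A\|\big).$$

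The mean of $D_\varphi$ may be large. We never compute it, and only show that it is nearly constant along the segment.

**Lemma 5** *Under $\theta_u$, $\ D_\varphi-E_uD_\varphi\prec\eta[\varphi]$. Moreover, $|E_uD_\varphi-E_0D_\varphi|\prec\eta(1+d)[\varphi]$.*

**Proof.** Replacing $\beta_u$ by $\beta_0$ adds to $\varphi(\hat Y-\beta_u)$ a constant and the linear term $\langle A(\beta_u-\beta_0),\hat Y\rangle$. So the first claim follows from Lemma 3(b),(d). For the second, we have

$$\partial_uE_uD_\varphi=\operatorname{Cov}_u(D_\varphi,s_u)+\operatorname{Cov}_u\big(\varphi(\bar Y),\,s_u-\bar q_u(\bar Y)\big)\prec\epsilon_u[\varphi]$$

by the first claim and Lemma 4. It remains to integrate in $u$. ■

**Lemma 6** *Let $\Lambda$ and $\bar\Lambda$ be the likelihood ratios of $\theta_1$ to $\theta_0$ in $E$ and in the experiment generated by $\bar Y$. There is an absolute $c$ such that, for $p\ge\log n$ and $\delta=C\eta p^c\le1$,*
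$$P_0\big(|\Lambda-\bar\Lambda|>\delta\bar\Lambda+e^{-p/2}\big)\le Ce^{-p/2}.$$

**Proof.** Call an event negligible if its $P_0$-probability is $O(e^{-p/2})$. We use the following consequence of a change of measure.

$(*)$ If an event observable in one of the experiments has $P_1$-probability $O(e^{-p})$, then on that event, up to a negligible set, the likelihood ratio of that experiment is at most $e^{-p/2}$.

All moment orders used below are at most $C$ times a fixed power of $p$. They are therefore admissible if $c$ is large enough.

*Distant laws.* Suppose that $d\ge Cp^{c_1}$, and take $\varphi=\bar q_{1/2}$. Its matrix satisfies $\|\Sigma_{1/2}^{1/2}A\Sigma_{1/2}^{1/2}\|\le2$, and $\Sigma_v\le2\Sigma_{1/2}$. Thus $[\varphi]\lesssim d$. A direct computation and Lemma 4 give

$$E_1\varphi(\bar Y)-E_0\varphi(\bar Y)=\|\bar q_{1/2}\|_{1/2}^2=d^2(1+o(1)).$$

By Lemma 5, the two means of $\varphi(\hat Y-\beta_0)$ also differ by $d^2(1+o(1))$. Under either law, both statistics have fluctuations $O_\prec(d)$. For suitable $C$ and $c_1$, each experiment therefore has a test with both errors at most $e^{-p}$. By $(*)$, both $\Lambda$ and $\bar\Lambda$ are at most $e^{-p/2}$ outside a negligible event.

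*Close laws: change of the underlying parameter.* Now suppose that $d<Cp^{c_1}$. We use only moment orders at least $p$, so $\prec$ absorbs powers of $1+d$.

Choose coordinates on $\Pi\mathcal H$ in which $\Sigma_0$ and $\Sigma_1$ are both diagonal. Call a coordinate exceptional if the ratio of its two variances lies outside $[1/2,2]$. There are $O(d^2)$ such coordinates. Let $x_u=(x_u',x_u'')$ be the coordinates of $\bar Y$ standardized under $\theta_u$, with $x_u'$ the exceptional part. Let $\hat x_u$ be the same function of $\hat Y-\beta_0$. Since $\Sigma_u\ge2I$, Lemma 3(a),(d) gives, under every $\theta_v$,

$$|M(\hat x_u-x_u)|\prec\eta\|M\|_2,\qquad|\hat x'_u-x'_u|\prec\eta.\tag{8}$$

A polynomial with $\|\varphi\|_u\le1$ can be written as

$$\varphi=\varphi''(x_u'')+\langle x_u',a+Mx_u\rangle,\qquad\|\varphi''\|_u+|a|+\|M\|_2\le C.$$

Under every $\theta_v$, the vector $x_u''$ has mean $O(d)$ and bounded covariance within $O(d)$ of the identity in Hilbert–Schmidt norm. Hence $[\varphi'']\lesssim1+d$, the mean of $\varphi''$ varies by $O((1+d)^2)$, and $|Mx_u|\le C|x_u'|+O_\prec(1)$.

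Apply Lemma 5 to $\varphi''$, and apply (8), under both $\theta_0$ and $\theta_u$, to the other term. Under either of these laws we obtain

$$|\varphi(\bar Y)-E_u\varphi(\bar Y)|\le(1+|x_u'|)^2\,O_\prec(1),\qquad|D_\varphi-E_uD_\varphi|\le(1+|x_u'|)\,O_\prec(\eta).\tag{9}$$

The function $(y,s)\mapsto y^2/s$ is convex, so $|x_u'|\le|x_0'|+|x_1'|$. By (8), we can choose $p_1=Cp^{c_2}$ such that, except with probability $O(e^{-p})$,

- under $\theta_1$, both $|x_1'|$ and $|\hat x_1'|$ are at most $p_1$;
- under $\theta_0$, both $|x_0'|$ and $|\hat x_1'-x_1'|$ are at most $p_1$.

By $(*)$, on the event $\{|x_1'|>2p_1\}$ both likelihood ratios are at most $e^{-p/2}$, up to a negligible set.

To treat the complementary event, introduce the statistics of the experiment $E$

$$T_u=\bar q_u(\hat Y-\beta_0)-E_u\bar q_u(\hat Y-\beta_0).$$

Apply (9) to $\bar q_u$, for which $\|\bar q_u\|_u\le\lambda_ud$, and integrate in $u$. For some $p_2=Cp^{c_3}\ge p$, we find that on $\{|x_1'|\le2p_1\}$, up to a negligible set,

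$$\int_0^1|T_u|\,du\le p_2,\qquad\int_0^1|T_u-\bar q_u(\bar Y)|\,du\le\eta p_2.\tag{10}$$

*Close laws: integration of the score.* By Lemma 4 and (9), $s_u-T_u\prec\eta\lambda_u$ under $\theta_u$. To transfer this bound to $\theta_0$, define, in terms of the observation in $E$,

$$F=\Big\{\int_0^1|T_u|\,du\le p_2\Big\},\qquad\tau=\sup\Big\{v\le1:\int_0^v|s_u-T_u|\,du\le1\Big\}.$$

As $\log(f_u/f_0)=\int_0^us_v\,dv$, we have $f_0\le e^{p_2+1}f_u$ on $F\cap\{u\le\tau\}$. Minkowski's inequality yields

$$\Big\|1_F\int_0^\tau|s_u-T_u|\,du\Big\|_{L^{p_2}(P_0)}\le e^2\int_0^1\|s_u-T_u\|_{L^{p_2}(P_u)}\,du\le C\eta p^{c_4}.$$

Thus on $F$, up to a negligible set, the stopped integral is at most $eC\eta p^{c_4}<1$. This forces $\tau=1$. Together with (10) and $\log\bar\Lambda=\int_0^1\bar q_u(\bar Y)\,du$, it gives $|\log\Lambda-\log\bar\Lambda|\le\delta/2$. ■

We can now state the general result. It needs neither stationarity nor a lower bound on the covariances.

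**Theorem 1** *Assume* (A) *and* (B)*. Suppose that $\Theta$ has a subset $\Theta'$ of at most $e^N$ points such that every $\theta\in\Theta$ satisfies $d(\theta,\theta')\le\varepsilon\le1/4$ for some $\theta'\in\Theta'$. Then*
$$\Delta(E_n^S,E_n^X)\le C\big(\varepsilon+n^{-\kappa}(N+\log n)^c\big),$$
*where $c$ is an absolute constant and $C$ depends only on $\kappa$ and $L$.*

**Proof.** By Lemma 1 and the triangle inequality, it suffices to compare $E\in\{E_n^Z,E_n^X\}$ with the observation of $\bar Y$.

If $d\le\varepsilon$, then $\Sigma_u\ge\Sigma_{1/2}/2$ and $\|\bar q_u\|_u\le2\varepsilon$. By Lemma 4, the two laws are then within total variation distance

$$\int_0^1E_u|s_u|\,du\lesssim\varepsilon+\eta(\log n)^c$$

in $E$, and the same bound holds for $\bar Y$. So we may restrict the parameter to $\Theta'$.

Draw $\theta_0$ uniformly from $\Theta'$, and generate the coupled observations under $\theta_0$. Take $p=4N+2\log n$. We may assume that $\delta\le1$ in Lemma 6, since otherwise the bound is trivial. Let $\Lambda_\theta$ and $\bar\Lambda_\theta$ be the likelihood ratios of $\theta$ to $\theta_0$. Except with probability $Ce^{N-p/2}$,

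$$|\Lambda_\theta-\bar\Lambda_\theta|\le\delta\bar\Lambda_\theta+e^{-p/2}\qquad\text{for all }\theta\in\Theta'.$$

The likelihood processes with respect to the uniform mixtures are

$$\ell_\theta=|\Theta'|\,\Lambda_\theta\Big/\sum_{\theta'}\Lambda_{\theta'},\qquad\bar\ell_\theta=|\Theta'|\,\bar\Lambda_\theta\Big/\sum_{\theta'}\bar\Lambda_{\theta'}.$$

They have mean one and are bounded by $e^N$. Both denominators are at least one, so on the event above

$$|\ell_\theta-\bar\ell_\theta|\le\delta(\ell_\theta+\bar\ell_\theta)+2e^{2N-p/2}.$$

Hence $E|\ell_\theta-\bar\ell_\theta|\le2\delta+C/n$, and (4) applies. ■

We turn to the classes of the introduction. For a symmetric kernel $k$, not necessarily positive, let $\|k\|_H$ be the infimum of the $L$ for which (3) and its bounds hold with $r=2$.

**Lemma 7** *Let $\Theta\subset\Theta(H_0,r,L)$ with $H_0\le1/3$, and let $\kappa\le H_0/3$. For suitable blocks,* (A) *holds with some constant, and Theorem 1 can be used with $\varepsilon=C/n$ and $N=Cn^{6/r}\log n$. For every $H\in[H_0/2,1/3]$, the left side of* (B) *is at most*
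$$C\eta(1+d)+C\|\dot k\|_H\,n^{1/2-2H+4\kappa}.\tag{11}$$

**Proof.** Take a partition of $[0,1]$ into intervals with lengths of order $\ell$. Let $\Pi_\ell$ and $S_\ell$ project onto the piecewise constant and the piecewise affine functions. We claim that, if $\|k\|_H\le1$,

$$|\Gamma(s,t)|\lesssim|t-s|^{2H},\qquad\|\Pi_\ell^\perp K\Pi_\ell^\perp\|\lesssim n\ell^{1+2H},\qquad\|(I-S_\ell)K\|_2\lesssim n\ell^{1/2+2H}.\tag{12}$$

The first bound holds because every term of (3) is Hölder continuous of order $2H$.

The kernel of $\Pi_\ell^\perp K\Pi_\ell^\perp$ is an average of mixed second differences of $k$. It is therefore bounded by $C\ell^{1+2H}+C\ell^2(\ell+|t-s|)^{2H-2}$, and Schur's test gives the second bound.

The error of piecewise affine approximation of $k(\cdot,t)$ at $s$ is at most

$$C\ell^2\big[(\ell+|t-s|)^{2H-2}+(\ell+s)^{2H-2}\big].$$

Integrating its square gives the third bound.

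Form groups of order $n^{3\kappa}$ consecutive cells, so that $\ell=n^{3\kappa-1}$, and divide them into blocks of order $n^{2\kappa}$ cells. By (12) with exponent $H_0$, condition (A) holds and $\|\Pi_\ell^\perp\Sigma_{1/2}^{1/2}\|\le C$. Also $|\Pi^\perp\dot\mu|\lesssim n^{2\kappa-1/2}\le\eta$.

Next, $\Pi^\perp=\Pi^\perp(I-S_\ell)+\Pi^\perp S_\ell\Pi_\ell^\perp$ and $\|\Pi^\perp S_\ell\|\lesssim\eta$. Therefore

$$\|\Pi^\perp\dot K\Sigma_{1/2}^{-1/2}\|_2\le\|(I-S_\ell)\dot K\|_2+C\eta d .$$

Applying (12) to $\dot k$ gives (11).

Finally, $d\lesssim\sqrt n\,\|\dot\mu\|_\infty+n\|\dot k\|_\infty$, so it suffices to cover the means and kernels with uniform accuracy $O(n^{-2})$. The functions $G_1,G_2,G_3$ are already of that size for $x\le n^{-1/H_0}$. On each of the $O(\log n)$ remaining dyadic ranges of $x$, they lie after rescaling in a ball of $C^r$ in three variables. Such a ball has entropy $O(n^{6/r})$ at this accuracy, and the entropies for $\mu$ and $G_0$ are smaller. ■

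**Theorem 2** *Let $0<H\le1/2$, $L>0$ and $\Theta=\Theta(H,r,L)$.*

(i) *If $H>1/4$, there is $r_0(H)$ such that, for $r\ge r_0(H)$, $\ \Delta(E_n^S,E_n^X)\to0$ at a polynomial rate.*

(ii) *If $H\le1/4$, then $\liminf_n\Delta(E_n^S,E_n^X)>0$ for every $r$, even over the centered stationary laws in $\Theta$.*

**Proof.** (i) The classes decrease in $H$, so we may assume that $H\le1/3$. Use Lemma 7 with $H_0=H$ and $\kappa=(4H-1)/10$. Then (11) is $O(\eta(1+d))$, so (B) holds. Theorem 1 gives the claim for $r>6c/\kappa$.

(ii) We compare $V=0$ with the centered process of covariance $v\exp(-A^2n^2(t-s)^2)$, where $A\ge1$ and $v=v_0(An)^{-1/2}$. For small $v_0=v_0(r,L)\le1$, both laws lie in $\Theta(1/4,r,L)\subset\Theta$, for all $A$ and $n$. Put $x=v\sqrt n=v_0/\sqrt A$.

In the model (2), the Kullback divergence between the two laws is at most $\|K\|_2^2/16\le Cx^2/A$. Their total variation distance is thus at most $Cx/\sqrt A$.

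For the prices, consider the statistic

$$n^{-1/2}\sum_i(e^{Z_i}-1)=n^{-1/2}\sum_ie^{h_i}\zeta_i+\sqrt n\int_0^1(e^{V_t}-1)\,dt .$$

Under both laws the first term converges in distribution to $N(0,2)$, because $E(e^{h_i}-1)^2=O(v)$. The second term vanishes when $V=0$. Under the other law it has mean $x/2+o(1)$ and variance $O(v/A)=o(1)$.

By Lemma 1, the total variation distance between the two price laws is therefore asymptotically at least an absolute multiple of $x$. For a large fixed $A$ this exceeds $2Cx/\sqrt A$. Since $\Delta$ is at least half the difference of the two total variation distances, (ii) follows. ■

The obstruction in (ii) comes from changing the law at the sampling scale alone. In a fractional model, that scale is tied to coarser ones at which the data are more informative, and the threshold disappears.

**Theorem 3** *Let $0<H_0<1$ and $L>1$. Let $\Theta$ consist of the laws of*
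$$V_t=\mu(t)+\nu(t)B_t^H,\qquad H_0\le H<1,\quad\nu\ge1/L,\quad\|\mu\|_{C^r},\|\nu\|_{C^r}\le L,$$
*where $B^H$ is a standard fractional Brownian motion. There is $r_0(H_0)$ such that, for $r\ge r_0(H_0)$, $\ \Delta(E_n^S,E_n^X)\to0$ at a polynomial rate.*

**Proof.** We may assume that $H_0\le1/3$. The covariance is

$$k(s,t)=\tfrac12\nu(s)\nu(t)\big(s^{2H}+t^{2H}-|t-s|^{2H}\big),$$

so $\Theta\subset\Theta(H_0,r,C)$. Apply Lemma 7 with $\kappa=H_0/12$. Only (B) remains to be checked.

Take two laws with parameters $(H,\nu)$ and $(\tilde H,\tilde\nu)$, where $H\le\tilde H$. If $H\ge1/3$, then $\|\dot k\|_{1/3}\le C$, and (11) gives (B). Suppose then that $H<1/3$, and put

$$\alpha=\tilde H-H,\qquad\varrho=\alpha+\|\tilde\nu-\nu\|_{C^2},\qquad m=\lceil n^{1/(2H+1)}\rceil .$$

Differentiation of the covariance in $H$ and $\nu$ shows that $\|\dot k\|_{3H/4}\lesssim\varrho$. We shall prove that, for $r\ge16$,

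$$\varrho\lesssim n^{3/r}(\log n)\,m^{-1/2}(1+d).\tag{13}$$

Let $t_j=j/m$ for $0\le j<m$. For $m'\in\{m,2m\}$, let $\psi_j$ be the Haar function on $[t_j,t_j+1/m']$, normalized in $\mathcal H$. By (12), the quadratic form of $\Sigma_{1/2}$ is bounded on the span of the $\psi_j$. Hence

$$\sum_j\langle\psi_j,\dot K\psi_j\rangle^2\lesssim d^2.$$

The variogram is

$$\Gamma(s,t)=\nu(s)\nu(t)|t-s|^{2H}+\big(\nu(t)-\nu(s)\big)\big(\nu(t)t^{2H}-\nu(s)s^{2H}\big).$$

On the support of $\psi_j$ it follows that

$$\dot\Gamma(s,t)=\tilde\nu(t_j)^2|t-s|^{2\tilde H}-\nu(t_j)^2|t-s|^{2H}+O(\varrho/m).$$

Let $a_H$ be the variance of $\int_0^{1/2}B_t^H\,dt-\int_{1/2}^1B_t^H\,dt$. It is a smooth positive function of $H\in[H_0,1]$. Since $n/m^2\le m^{-1/3}$, we get

$$\langle\psi_j,\dot K\psi_j\rangle=n\big[a_{\tilde H}\tilde\nu(t_j)^2m'^{-1-2\tilde H}-a_H\nu(t_j)^2m'^{-1-2H}\big]+O(\varrho m^{-1/3}).$$

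The subtracted term $na_H\nu(t_j)^2m'^{-1-2H}$ is of exact order one. The ratio of the first term to it equals $y_j$ for $m'=m$ and $4^{-\alpha}y_j$ for $m'=2m$, where

$$\log y_j=2\log\big(\tilde\nu(t_j)/\nu(t_j)\big)+O(\alpha\log n).$$

Moreover,

$$|1-y_j|+|1-4^{-\alpha}y_j|\gtrsim\alpha+\min(1,|\log y_j|)\gtrsim\frac{\alpha+|\tilde\nu(t_j)-\nu(t_j)|}{\log n}.$$

Summing squares over $j$ and over both values of $m'$ gives

$$\alpha+\|\tilde\nu-\nu\|_{L^2[0,1]}\lesssim(\log n)\big(dm^{-1/2}+\varrho m^{-1/3}\big).$$

By Sobolev interpolation, $\|\tilde\nu-\nu\|_{C^2}\lesssim\|\tilde\nu-\nu\|_{L^2[0,1]}^{1-3/r}$. Therefore

$$\varrho\lesssim n^{3/r}\big(\alpha+\|\tilde\nu-\nu\|_{L^2[0,1]}+n^{-1}\big).$$

As $m^{-1/3}\le n^{-1/5}$, the term in $\varrho$ can be absorbed, which proves (13).

Now insert (13) in (11), taken with exponent $3H/4$. The power of $n$ multiplying $(1+d)\log n$ is at most

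$$\frac H{2H+1}-\frac{3H}2+4\kappa+\frac3r\le-2\kappa+\frac3r .$$

So (B) holds for $r>3/\kappa$, and Theorem 1 gives the claim once also $r>6c/\kappa$. ■

The model (2) is Gaussian, so known results for Gaussian data now apply to prices. Reiß [13] considers the observation of $dX_t=(\int_0^t\nu\,dB')\,dt+\epsilon\,dB_t$, with $\nu^2$ in a Lipschitz ball and bounded away from zero. He shows that, as $\epsilon\to0$, it is asymptotically equivalent to the observation of $\sqrt{2\nu}$ in white noise of level $\sqrt\epsilon$.

**Corollary 1** *Let $V_t=\int_0^t\nu\,dB'$, where $B'$ is a Brownian motion independent of $W$, $\nu\ge1/L$ and $\|\nu\|_{C^r}\le L$. For $r$ large enough, $E_n^S$ is asymptotically equivalent to the Gaussian shift*
$$d\tilde X_t=\sqrt{2\nu(t)}\,dt+(2/n)^{1/4}\,dB_t,\qquad t\in[0,1].$$

**Proof.** The covariance of $V$ is

$$\tfrac12\int_0^s\nu^2+\tfrac12\int_0^t\nu^2-\tfrac12|t-s|\int_0^1\nu^2\big(s+x(t-s)\big)\,dx,$$

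which has the form (3) with $H=1/2$. Apply Theorem 2(i), and then the result of [13] with $\epsilon=\sqrt{2/n}$. ■

**Remark 1** *The Markov kernels that realize these equivalences do not depend on $\theta$. The positive results therefore extend to arbitrary mixtures of the laws considered. In Theorem 3, for example, $\mu$, $\nu$ and $H$ may be random, independently of $B^H$ and $W$. We make no claim for other non-Gaussian log-variances, or for models with leverage.*

## References

[1] Brown, L. D. and Zhang, C.-H. (1998) Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26**, 279-287

[2] Butucea, C., Meister, A. and Rohde, A. (2024) Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise. arXiv:2410.05751

[3] Butucea, C. and Nussbaum, M. Asymptotic equivalence of discretely observed geometric Brownian motion to a Gaussian shift. Discussion paper, SFB 373, Humboldt-Universität zu Berlin

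[4] Chong, C., Hoffmann, M., Liu, Y., Rosenbaum, M. and Szymanski, G. (2024) Statistical inference for rough volatility: minimax theory. *Ann. Statist.* **52**, arXiv:2210.01214

[5] Fukasawa, M., Takabatake, T. and Westphal, R. (2019) Is volatility rough? arXiv:1905.04852

[6] Gatheral, J., Jaisson, T. and Rosenbaum, M. (2018) Volatility is rough. *Quant. Finance* **18**, 933-949

[7] Gloter, A. and Hoffmann, M. (2007) Estimation of the Hurst parameter from discrete noisy data. *Ann. Statist.* **35**, 1947-1974

[8] Gobet, E. (2001) Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* **7**, 899-912

[9] Grama, I. and Nussbaum, M. (1998) Asymptotic equivalence for nonparametric generalized linear models. *Probab. Th. Rel. Fields* **111**, 167-214

[10] Komlós, J., Major, P. and Tusnády, G. (1976) An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. verw. Gebiete* **34**, 33-58

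[11] Le Cam, L. and Yang, G. (1990) *Asymptotics in Statistics.* Springer-Verlag, New York

[12] Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206**, 167-241

[13] Reiß, M. (2011) Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39**, 772-802

[14] Rosenbaum, M. (2008) Estimation of the volatility persistence in a discretely observed diffusion model. *Stochastic Process. Appl.* **118**, 1434-1462

[15] Stam, A. J. (1959) Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2**, 101-112
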